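# Nearly Quartically Many Robust Solutions in Bottleneck Problems with Fuzzy Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a bottleneck combinatorial optimization problem with fuzzy weights, the parametric technique of Kasperski and Zieliński returns a set containing a best necessarily soft optimal solution for every fuzzy goal. In this paper the worst-case size of such a set is studied. For $n$ elements with trapezoidal fuzzy weights, $n^4$ solutions always suffice. It is shown that this exponent cannot be lowered. For every $\varepsilon>0$ and all large $n$, there are acyclic bottleneck path instances and bottleneck assignment instances, with at most $n$ elements and symmetric triangular weights, in which $n^{4-\varepsilon}$ solutions are each the only best solution for some goal. For matroidal problems and undirected paths with trapezoidal weights, $O(n^{8/3})$ solutions suffice.

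*Keywords:* bottleneck combinatorial optimization, fuzzy interval, minmax regret, parametric optimization, lower bound

## 1. Introduction

In a *bottleneck combinatorial optimization problem* we are given $n$ weighted elements and a family of feasible subsets, and the cost of a subset is the largest weight in it. Paths, assignments and matroid bases are the standard examples. If the weights are only known to lie in intervals, one may choose a solution of the smallest *maximal regret*. Averbakh [1] reduced this task to a linear number of deterministic problems.

Kasperski and Zieliński [2] extended this approach to fuzzy weights. Following Inuiguchi and Sakawa [3], they let the decision maker describe the acceptable deviations from optimum by a *fuzzy goal*. A solution that meets the goal with the greatest necessity is called a *best necessarily soft optimal solution*. Two methods are given in [2]. The first is a binary search, which handles one goal with a prescribed tolerance. The second is a parametric technique [2, Section 4.4.2], which follows the optimal minmax regret solution through all $\lambda$-cuts of the weights. Its output contains a best solution for every goal, so it is proposed there for sensitivity analysis, and as the answer to the problem when no goal is given. The size of this output is not estimated in [2].

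Sets of solutions that cover all sizes of an uncertainty set were also studied by Chassein and Goerigk [4], whose size bounds concern the minmax criterion with a linear sum objective. For the bottleneck objective, the closest results concern deterministic weights that are affine functions of a parameter. The optimal solution then needs to change at most $\binom n2$ times, because it depends only on the order of the weights. Dey [5] proved an $O(n^{4/3})$ bound for matroids. Eppstein [6, 7] gave a slightly superlinear lower bound for bottleneck paths. Balogh, Regev, Smyth, Steiger and Szegedy [8] showed that a monotone path in an arrangement of $n$ lines can have $n^{2-o(1)}$ turns. Bounds of this kind are necessarily at most quadratic, and we know of no earlier superquadratic lower bound for the fuzzy problem.

In this paper we show that, for trapezoidal fuzzy weights, the worst-case exponent is exactly 4. The upper bound is simple, and the main result is the lower bound. It holds for paths in acyclic networks and for assignments, even with symmetric triangular weights given by polynomially bounded integers. It applies to every set of solutions that serves all goals, however that set is computed.

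The exponent doubles because a regret is a difference, in which the subtracted term is itself the optimal value of a parametric problem. We use this term to restart a second parametric problem almost $n^2$ times, and each run passes through almost $n^2$ solutions. Section 3 carries this out for affine weights. Section 4 realizes the construction with fuzzy weights, and shows that nothing similar exists for matroids or undirected paths. The longer proofs are collected in the appendix.

## 2. Preliminaries

Let $E$ be a set of $n$ elements and let $\Phi$ be a nonempty family of nonempty subsets of $E$, called *solutions*. A *scenario* $S$ assigns a weight $w_e(S)\ge 0$ to every $e\in E$. We write

$$F(X,S)=\max_{e\in X}w_e(S),\qquad F^*(S)=\min_{X\in\Phi}F(X,S),\qquad \delta_X(S)=F(X,S)-F^*(S).$$

The problem is *matroidal* if $\Phi$ is the set of bases of a matroid.

Each element has a fuzzy weight with $\lambda$-cuts $[\underline w_e^\lambda,\overline w_e^\lambda]\subseteq[0,\infty)$, $\lambda\in[0,1]$. All fuzzy weights in this paper are *trapezoidal*, which means that both endpoints are affine in $\lambda$. A weight is *symmetric triangular*, with center $c$ and spread $d\ge0$, if the endpoints are $c\mp d(1-\lambda)$.

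The *maximal regret* $\overline\delta_X^\lambda$ is the maximum of $\delta_X(S)$ over the scenarios in which every weight lies in its $\lambda$-cut. Let $S_e^\lambda$ be the scenario in which $e$ has weight $\overline w_e^\lambda$ and each $g\ne e$ has weight $\underline w_g^\lambda$. Averbakh's formula [1] (see also [2, Proposition 1]) states that

$$\overline\delta_X^\lambda=\max_{e\in X}\hat w_e^\lambda,\qquad\text{where}\quad \hat w_e^\lambda=\max\{0,\ \overline w_e^\lambda-F^*(S_e^\lambda)\}.\tag{1}$$

The function $\overline\delta_X^\lambda$ is continuous and nonincreasing in $\lambda$. We put $\overline\delta^\lambda=\min_{X\in\Phi}\overline\delta_X^\lambda$ and call a minimizer a *minmax regret solution at $\lambda$*.

A *fuzzy goal* $\widetilde G$ is a fuzzy interval with cuts of the form $[0,\overline g^\lambda]$. By [2, Section 4.4], the necessity that $X$ meets the goal is

$$\mathrm N(\delta_X\in\widetilde G)=1-\inf\Lambda_X,\qquad \Lambda_X=\{\lambda\in[0,1]:\overline\delta_X^\lambda\le\overline g^{1-\lambda}\},\tag{2}$$

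where $\inf\emptyset=1$. A solution maximizing (2) is a best necessarily soft optimal solution, or briefly a *best solution*. We call a set $\boldsymbol X\subseteq\Phi$ *complete* if it contains a best solution for every fuzzy goal. Part (a) below is the observation behind the parametric technique of [2].

**Proposition 1.** *(a) A set containing a minmax regret solution at every $\lambda\in[0,1]$ is complete.*

*(b) If $Z$ is the unique minmax regret solution at some $\lambda^*<1$, then $Z$ is the unique best solution for the crisp goal $[0,\overline\delta_Z^{\lambda^*}]$. Hence it belongs to every complete set.*

PROOF. (a) The union of the sets $\Lambda_X$ over the given set equals their union over $\Phi$. So the least infimum in (2) is attained in the given set.

(b) We have $\lambda^*\in\Lambda_Z$. If $X\neq Z$, then $\overline\delta_X^{\lambda^*}>\overline\delta_Z^{\lambda^*}$, so continuity and monotonicity give $\inf\Lambda_X>\lambda^*$. □

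## 3. Bottleneck path problems with affine weights

A *network* is an acyclic directed graph with a source $s$, a sink $t$ and at least one $s$–$t$ path. No arc enters $s$ or leaves $t$. A *path* always means an $s$–$t$ path. A network is *layered* if its nodes are partitioned into $V_0=\{s\},V_1,\dots,V_T=\{t\}$ so that every arc leads from some $V_{j-1}$ to $V_j$. These arcs form *layer $j$*.

In this section the arc weights are affine functions $w_e(x)$ of a real parameter $x$, and they may be negative. We write $F(X,x)=\max_{e\in X}w_e(x)$.

### 3.1. Frames

For a point $v=(x(v),y(v))$ and a number $\theta$, let

$$\varphi_\theta(v)=y(v)-\theta x(v).$$

This is the intercept of the line of slope $\theta$ through $v$.

A *frame with $k$ levels* consists of nonempty finite sets $P_1,\dots,P_k\subset\mathbb Z^2$, integers $\sigma_r^-<\sigma_r^+$ for $r=1,\dots,k$, and a finite set $\Theta$ of integers called *exit slopes*. We require that:

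**(F)** any two distinct points of $P_r$ are joined by a nonvertical segment whose slope lies strictly between $\sigma_r^-$ and $\sigma_r^+$.

For $r=0,\dots,k$ let $\Theta_r=\Theta\cup\{\sigma_i^-,\sigma_i^+:i>r\}$. Thus $\Theta_0$ consists of all the slopes of the frame. The frame has *width at most $N$* if

$$|P_r|\le N^2\quad\text{and}\quad|\varphi_\theta(P_r)|\le N\qquad\text{for all } r=1,\dots,k,\ \theta\in\Theta_r.$$

So the two slopes of level $r$ separate the points of $P_r$, whereas few lines of any later slope are enough to cover them.

**Proposition 2.** *For every $k\ge1$ there is a constant $C$ with the following property. For every integer $m\ge2$ there is a frame with $2k$ levels, two exit slopes and width at most $Cm^{1+1/k}$, in which $|P_r|\ge m^2$ for all $r$. In absolute value, its slopes are at most $C$ and the coordinates of its points are at most $m^C$.*

PROOF. See Appendix A. □

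Fix a frame with $k$ levels. A positive multiple $M$ of 8 is *admissible* if $M>4|\varphi_\theta(v)|$ for all $\theta\in\Theta_0$ and all points $v$ of the frame. Given such an $M$, put $M_r=M^{k+1-r}$. To each *address* $p=(p_1,\dots,p_k)\in P_1\times\dots\times P_k$ we assign the point

$$(x_p,y_p)=\sum_{r=1}^kM_rp_r.\tag{3}$$

The idea of placing small copies of a configuration at the points of a set with few projections comes from the constructions of long monotone paths, see [8].

### 3.2. A network that recognizes an address

We now build a small network whose optimal path near $x_p$ identifies $p$. Its nodes cannot store whole addresses, since there are too many. They store one projection of each $p_r$, and the direction of projection is changed when needed.

We use $k$ *registers*, initially empty. A nonempty register $r$ has a *mode* $\gamma$, which is a slope, and a *content* $c_r\in\varphi_\gamma(P_r)$. The network is described by a fixed sequence of steps, each of which creates one layer. The modes depend only on the position in this sequence. The nodes between two steps are all possible tuples of contents.

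A step changes only one register, say register $r$. It has a *test slope* $\sigma\in\{\sigma_r^-,\sigma_r^+\}$ and requires registers $1,\dots,r-1$ to have mode $\sigma$. There are two kinds of steps.

- $\mathrm{Load}(r)$ is applied to an empty register and has test slope $\sigma_r^+$. The new mode is $\sigma_r^-$. Every node gets one outgoing arc for each $q\in P_r$, and this arc sets $c_r$ to $\varphi_{\sigma_r^-}(q)$.
- $\mathrm{Move}(r,\gamma')$ is applied to a register of mode $\gamma\ne\gamma'$. Its test slope is $\sigma_r^+$ if $\gamma'<\gamma$ and $\sigma_r^-$ otherwise. The new mode is $\gamma'$. Every node gets one outgoing arc for each $q\in P_r$ with $\varphi_\gamma(q)=c_r$, and this arc sets $c_r$ to $\varphi_{\gamma'}(q)$.

In both cases we say that the arc *guesses* $q$, and we give it the weight

$$\sigma x+\sum_{i<r}M_ic_i+M_r\Bigl(\varphi_\sigma(q)-\frac12\Bigr).\tag{4}$$

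Algorithm 1 gives the order of the steps. The procedure $\mathrm{Turn}(r,\gamma')$ brings registers $1,\dots,r$ into mode $\gamma'$ by the recursion of the Tower of Hanoi.

> **Algorithm 1:** Building the network for an exit slope $\theta\in\Theta$
>
> **for** $r=1,\dots,k$ **do** { $\mathrm{Turn}(r-1,\sigma_r^+)$; $\mathrm{Load}(r)$ }
> $\mathrm{Turn}(k,\theta)$
> Join each node $(c_1,\dots,c_k)$ to $t$ by an arc of weight $\theta x+\sum_iM_ic_i$
>
> **procedure** $\mathrm{Turn}(r,\gamma')$
> &emsp;**if** $r=0$ **then return**
> &emsp;**if** the mode of register $r$ is not $\gamma'$ **then**
> &emsp;&emsp;let $\sigma$ be the test slope of $\mathrm{Move}(r,\gamma')$
> &emsp;&emsp;$\mathrm{Turn}(r-1,\sigma)$; $\mathrm{Move}(r,\gamma')$
> &emsp;$\mathrm{Turn}(r-1,\gamma')$

We call the resulting network the *reader with exit slope $\theta$*. Let $X_p$ be the path that guesses $p_r$ in every step on register $r$, for all $r$. Different addresses give different paths.

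**Proposition 3.** *Suppose that the frame has $k$ levels, width at most $N$ and slopes of absolute value at most $\tau$, and that $M$ is admissible.*

*(a) The reader has fewer than $2^{k+1}$ layers, each with at most $N^{k+2}$ arcs. The weights in one layer have a common slope from $\Theta_0$. All intercepts are integers of absolute value at most $M^{k+1}$.*

*(b) For every address $p$ and every $\xi$ with $\tau|\xi|\le M/16$,*

$$F(X_p,x_p+\xi)=y_p+\theta\xi,\qquad F(X,x_p+\xi)\ge y_p+\frac{3M}{16}\quad\text{for all }X\ne X_p.$$

*In particular, $X_p$ is the unique optimal path at $x_p+\xi$.*

PROOF. See Appendix A. □

### 3.3. Subtracting optimal values

Let $D$ be a layered network with $T$ layers and affine weights $a_e(x)$, and let $j(e)$ be the layer of arc $e$. Let $H_1,\dots,H_T$ be further networks with affine weights, and let $h_j(x)$ be the optimal bottleneck value in $H_j$. For a path $X$ of $D$ define

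$$\Psi(X,x)=\max_{e\in X}\bigl(a_e(x)-h_{j(e)}(x)\bigr).\tag{5}$$

This objective imitates (1). Since one network $H_j$ serves a whole layer, the subtraction needs few arcs when $T$ is constant.

**Proposition 4.** *For every $k\ge1$ there is a constant $C$ with the following property. For every integer $m\ge2$ there are networks $D,H_1,\dots,H_T$ as above, with at most $Cm^{(k+1)(k+2)/k}$ arcs in total, and a set $J$ of at least $m^{4k}$ integers, such that:*

*(a) for each $x\in J$ the function $\Psi(\cdot,x)$ has a unique minimizer, and these minimizers are pairwise distinct;*

*(b) each $x\in J$ is a breakpoint of $\min_X\Psi(X,x)$.*

*The members of $J$ and the coefficients of all weights are integers of absolute value at most $m^C$.*

PROOF. Take the frame of Proposition 2. Let $\theta\ne\theta'$ be its exit slopes, let $N=O(m^{1+1/k})$ bound its width, and let $\tau=O(1)$ bound the absolute values of its slopes. Below, $\Theta_k$ refers to this frame. We derive three frames from it, each with $k$ levels and width at most $N$.

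- The *inner frame* has the levels $k+1,\dots,2k$ and the exit slopes $\theta,\theta'$. The set of all its slopes is $\Theta_k$.
- The *outer frame* has the levels $1,\dots,k$, and its set of exit slopes is $\Theta_k$.
- The *mirror frame* is obtained from the outer one by the map $(x,y)\mapsto(x,-y)$. Its exit slopes are negated, and $(\sigma_r^-,\sigma_r^+)$ becomes $(-\sigma_r^+,-\sigma_r^-)$.

For the inner frame use the least admissible number. Denote its addresses by $q$ and its points (3) by $(\xi_q,\eta_q)$. Let $I$ be the series composition of its readers with exit slopes $\theta$ and $\theta'$. By Proposition 3, there are pairwise distinct paths $Y_q$ such that, for $\xi$ near $\xi_q$, the path $Y_q$ is uniquely optimal in $I$ and

$$F(Y_q,\xi)=\eta_q+\max\{\theta(\xi-\xi_q),\ \theta'(\xi-\xi_q)\}.\tag{6}$$

Let $M$ be the least admissible number for the outer frame such that

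$$M>32\max\{\tau|\xi_q|,|\eta_q|\}\quad\text{for all }q.\tag{7}$$

It is also admissible for the mirror frame. Denote the outer addresses by $p$ and the outer points by $(x_p,y_p)$. The mirror points are then $(x_p,-y_p)$. Let $O$ be the reader of the outer frame with exit slope $\theta$, with its paths $X_p$.

The network $D$ is $O$ followed in series by $I$. Its weights and the networks $H_j$ are defined as follows.

- If layer $j$ belongs to $O$, then $a_e(x)=w_e(x)-M/8$, and $H_j$ is a single arc of weight 0.
- If layer $j$ belongs to $I$, its original weights have the form $w_e(x)=\theta_jx+b_e$ with $\theta_j\in\Theta_k$. We put $a_e(x)=b_e$, and $H_j$ is the reader of the mirror frame with exit slope $-\theta_j$.

Fix $p$ and $q$, and let $x=x_p+\xi$ with $\xi$ near $\xi_q$. By (6) and (7), we have $\tau|\xi|<M/32$ and $|F(Y_q,\xi)|<M/32$. For a layer $j$ of $I$, Proposition 3 gives $h_j(x)=-y_p-\theta_j\xi$. Therefore

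$$a_e(x)-h_{j(e)}(x)=y_p+w_e(\xi)\qquad\text{for every arc $e$ of }I.\tag{8}$$

Thus near every $x_p$ the network $I$ has its original weights, raised by $y_p$. Its unique best path is $Y_q$, whose contribution to (5) is within $M/32$ of $y_p$.

In $O$, the path $X_p$ contributes $y_p+\theta\xi-M/8<y_p-M/32$. Every other path of $O$ contributes at least $y_p+3M/16-M/8>y_p+M/32$. Hence $X_p$ followed by $Y_q$ is the unique minimizer of $\Psi(\cdot,x)$, and the minimum is $y_p+F(Y_q,\xi)$. By (6), this minimum has a breakpoint at $x_p+\xi_q$.

Let $J$ consist of the numbers $x_p+\xi_q$. They are distinct because their unique minimizers are distinct, so $|J|\ge(m^2)^{2k}$. For fixed $k$ we have used $O(1)$ readers, each with $O(N^{k+2})$ arcs. The two admissible numbers are polynomially bounded in $m$, and so are all points (3) and all intercepts. □

## 4. Bottleneck problems with fuzzy-valued weights

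### 4.1. Upper bounds

**Proposition 5.** *For $n$ elements with trapezoidal fuzzy weights, $[0,1]$ can be divided into at most $n^4$ intervals, on each of which $\overline\delta^\lambda$ is affine and a single solution is a minmax regret solution. In particular, there is a complete set of size at most $n^4$.*

PROOF. The value $F^*(S_e^\lambda)$ is one of the weights in $S_e^\lambda$. So by (1), $\hat w_e^\lambda$ equals 0 or $\overline w_e^\lambda-\underline w_g^\lambda$ for some $g\ne e$. Altogether these are at most $n^2-n+1$ affine functions. The crossings of distinct ones divide $[0,1]$ into at most $\binom{n^2-n+1}{2}+1\le n^4$ intervals. Inside each interval every $\hat w_e^\lambda$, being continuous, follows one of these functions, and the order of the $\hat w_e^\lambda$ is fixed. The claim follows from (1) and Proposition 1(a). □

Two important classes admit a smaller exponent.

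**Proposition 6.** *A matroidal problem, or a bottleneck path problem in an undirected graph, with $n$ elements and trapezoidal fuzzy weights has a complete set of size $O(n^{8/3})$.*

PROOF. See Appendix A. □

### 4.2. The lower bound

We now turn (5) into a maximal regret. The aim is that raising the weight of an arc from layer $j$ should force the optimal path through $H_j$.

Let $D,H_1,\dots,H_T$ be as in Section 3.3, with integer coefficients, and let $R$ be a positive integer. Put

$$x(\lambda)=200R\lambda-R,$$

so that $[0,1/100]$ is mapped onto $[-R,R]$. Let $K$ be the least positive integer such that all weights of these networks are at most $K/10$ in absolute value on $[-R,199R]$. For an arc $e$ of any of these networks, let $f_e(\lambda)$ be its weight at $x(\lambda)$ divided by $K$. Then $f_e$ is affine and $|f_e|\le0.1$ on $[0,1]$.

We build a network $D'$ in three stages.

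1. Replace each arc $e=(u,v)$ of $D$ by a path $u\to i_e\to o_e\to v$. Its middle arc is the *main arc* of $e$, and the other two are *connectors*.
2. Put $z_0=s$ and $z_T=t$, and add new nodes $z_1,\dots,z_{T-1}$. If $e_1,\dots,e_l$ are the arcs of layer $j$, add the *links* $(z_{j-1},i_{e_1}),(o_{e_1},i_{e_2}),\dots,(o_{e_l},z_j)$. The links and the main arcs now form one path, called the *spine*.
3. For each $j$ add a copy of $H_j$ with source $z_{j-1}$ and sink $z_j$.

The network $D'$ is acyclic. Indeed, the interior nodes of $H_j$ and of the $j$th part of the spine can be ordered after $V_{j-1}\cup\{z_{j-1}\}$ and before $V_j\cup\{z_j\}$. It has at most five times as many arcs as $D,H_1,\dots,H_T$ together. Its fuzzy weights are as follows.

| Arc | $\underline w^\lambda/K$ | $\overline w^\lambda/K$ |
|---|---|---|
| main arc of $e$ | $1+5\lambda+2f_e(1)-f_e(\lambda)$ | $11-5\lambda+f_e(\lambda)$ |
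| connector | $3+\lambda$ | $5-\lambda$ |
| link | $1+20\lambda$ | $41-20\lambda$ |
| arc $e$ of $H_j$ | $2+20\lambda+f_e(\lambda)$ | $42-20\lambda+2f_e(1)-f_e(\lambda)$ |

In each row the lower endpoint is positive and increasing, and the two endpoints have a constant sum and meet at $\lambda=1$. So all weights are symmetric triangular. Their centers and spreads are integers not exceeding $23K$.

For a path $X$ of $D$, let $X'$ be its subdivision in $D'$.

**Proposition 7.** *Let $\lambda\in[0,1/100]$. The minmax regret paths of $D'$ at $\lambda$ are exactly the paths $X'$ for which $X$ minimizes $\Psi(\cdot,x(\lambda))$. Moreover,*

$$\overline\delta^\lambda=K(9-25\lambda)+\min_X\Psi(X,x(\lambda)).$$

PROOF. See Appendix A. □

We can now prove the main result.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $c$ such that, for all sufficiently large $n$, some bottleneck path instance in an acyclic network with at most $n$ arcs has the following properties.*

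*(a) Its fuzzy weights are symmetric triangular, with integer centers and spreads not exceeding $n^c$.*

*(b) At least $n^{4-\varepsilon}$ paths are each the unique best necessarily soft optimal solution for some goal. Hence every complete set has at least $n^{4-\varepsilon}$ members.*

*(c) The function $\overline\delta^\lambda$ has at least $n^{4-\varepsilon}$ breakpoints.*

PROOF. Fix $k$ such that

$$\kappa=\frac{4k^2}{(k+1)(k+2)}>4-\varepsilon,$$

and let $C$ be the constant of Proposition 4. Let $m$ be the largest integer with $5Cm^{(k+1)(k+2)/k}\le n$. Apply the above construction to the networks of Proposition 4, with $R=1+\max_{x\in J}|x|$. Then $D'$ has at most $n$ arcs. The numbers $R$ and $K$ are polynomially bounded in $m$, which gives (a).

Every member of $J$ equals $x(\lambda)$ for some $\lambda\in(0,1/100)$. By Propositions 4 and 7, these values of $\lambda$ are breakpoints of $\overline\delta^\lambda$, and the minmax regret paths at them are unique and pairwise distinct. Their number is at least $m^{4k}=\Omega(n^\kappa)$, which exceeds $n^{4-\varepsilon}$ for large $n$. This proves (c), and Proposition 1(b) gives (b). □

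**Corollary 1.** *Theorem 1 also holds for the bottleneck assignment problem in a bipartite graph with at most $n$ edges.*

PROOF. We use the standard reduction of paths to assignments (see, e.g., [9]). Delete any isolated nodes of $D'$. Create a left node $v^+$ for each $v\ne t$ and a right node $v^-$ for each $v\ne s$. Each arc $(u,v)$ gives an edge $u^+v^-$ with the same fuzzy weight. Each $v\notin\{s,t\}$ gives an edge $v^+v^-$ with center and spread 0.

Since $D'$ is acyclic, the perfect matchings correspond bijectively to the paths. The correspondence preserves the cost in every scenario, and hence all maximal regrets. The number of edges is at most three times the number of arcs, so it suffices to apply Theorem 1 with $\lfloor n/3\rfloor$ and $\varepsilon/2$. □

**Corollary 2.** *Let $\varepsilon>0$. For acyclic bottleneck path or bottleneck assignment with symmetric triangular weights, no algorithm can always list a complete set, or the linear pieces of $\overline\delta^\lambda$, in $O(n^{4-\varepsilon})$ time.*

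PROOF. By Theorem 1 and Corollary 1, the output may have $n^{4-\varepsilon/2}$ entries. □

## 5. Conclusions

We have determined the worst-case exponent of the number of solutions needed to serve all fuzzy goals in a bottleneck problem with trapezoidal weights. It equals 4, already for acyclic paths and for assignments. So no implementation of the parametric technique of [2] that lists its solutions can have a smaller worst-case exponent for these problems, however fast the deterministic algorithm is.

The bound concerns exact answers for all goals together. It does not restrict methods for a single goal, such as the binary search of [2], which solves only $O(n)$ deterministic problems per bit of accuracy. The bound is also asymptotic, and its constants grow quickly as $\varepsilon$ decreases. We leave open whether the order $n^4$ itself is attained, and whether the exponent $8/3$ is optimal for matroidal problems or undirected paths.

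## Appendix A.

**Proof (Proposition 2).** We first construct a frame of constant size. Let $\alpha=\sqrt2$ and

$$Q(L)=\{(\alpha a-b,\ a):a,b\in\{0,\dots,L-1\}\}.$$

These $L^2$ points have distinct first coordinates. For a rational $\rho$ put $\vartheta(\rho)=1/(\alpha-\rho)$. Then

$$\varphi_{\vartheta(\rho)}(\alpha a-b,\ a)=\frac{b-\rho a}{\alpha-\rho}.$$

If $\rho=i/j$ with integers $i$ and $j\ge1$, then $jb-ia$ takes at most $(|i|+j)L$ values. Hence

$$|\varphi_{\vartheta(\rho)}(Q(L))|\le(|i|+j)L.\tag{A.1}$$

Select the rationals 0 and 1, and take $\vartheta(0),\vartheta(1)$ as the exit slopes. Then, for $r=2k,2k-1,\dots,1$, proceed as follows.

1. Choose $L_r\ge2$ such that $L_r^{1/k}\ge|i|+j$ for every rational $i/j$ selected so far. Put $Q_r=Q(L_r)$.
2. Select rationals $\rho_r^+<\alpha<\rho_r^-$ so close to $\alpha$ that (F) holds for $Q_r$ with $\sigma_r^\pm=\vartheta(\rho_r^\pm)$. This is possible because $\vartheta(\rho)$ tends to $+\infty$ as $\rho\uparrow\alpha$ and to $-\infty$ as $\rho\downarrow\alpha$.

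By (A.1),

$$|\varphi_\theta(Q_r)|\le L_r^{1+1/k}\qquad\text{for all }\theta\in\Theta_r.\tag{A.2}$$

Now keep all $L_r$ and all selected rationals fixed, and replace $\alpha$ by a sufficiently close rational number in both the points and the slopes. Condition (F) is preserved, as it consists of finitely many strict inequalities. The proof of (A.1) is unaffected. Next apply the map $(x,y)\mapsto(Ax,A^2y)$, where $A$ is a common denominator of all coordinates and slopes. It multiplies slopes by $A$ and preserves (F) and (A.2). We obtain a frame with integer data depending only on $k$.

It remains to enlarge the sets while keeping the slopes. Let $d_r$ be the least integer with $L_r^{d_r}\ge m$. For an integer $\beta\ge2$ put

$$P_r=\Bigl\{\sum_{l=0}^{d_r-1}\beta^lq_l:\ q_0,\dots,q_{d_r-1}\in Q_r\Bigr\}.$$

Take two different sequences $(q_l)$ and let $l$ be the largest index at which they differ. The difference of their sums is $\beta^l(v+u)$, where $v$ is a nonzero vector of $Q_r-Q_r$ and $\|u\|\le\operatorname{diam}(Q_r)/(\beta-1)$. The finitely many possible vectors $v$ lie in the open set

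$$\{(x,y):x\ne0,\ \sigma_r^-<y/x<\sigma_r^+\}.$$

For a sufficiently large $\beta$, depending only on $k$, the vector $v+u$ lies in this set too. Thus $P_r$ satisfies (F), and $|P_r|=L_r^{2d_r}$ lies between $m^2$ and $(L_rm)^2$.

By linearity and (A.2), for $\theta\in\Theta_r$ we have

$$|\varphi_\theta(P_r)|\le L_r^{d_r(1+1/k)}\le(L_rm)^{1+1/k}.$$

So the width is $O(m^{1+1/k})$. Finally, $d_r\le1+\log_2m$, so the coordinates are polynomially bounded in $m$. □

**Proof (Proposition 3).** (a) By induction, $\mathrm{Turn}(r,\gamma')$ makes at most $2^r-1$ steps, meets the requirement of each of them, and leaves registers $1,\dots,r$ in mode $\gamma'$. The number of layers is therefore at most $\sum_{r=1}^k2^{r-1}+(2^k-1)+1<2^{k+1}$.

Every call $\mathrm{Turn}(r,\gamma')$ has $\gamma'\in\Theta_r$. So register $r$ can have a mode outside $\Theta_r$ only between $\mathrm{Load}(r)$ and the end of the following call $\mathrm{Turn}(r,\cdot)$, which finishes before the next Load. Hence at any time all registers but one have at most $N$ possible contents, and the remaining one has at most $N^2$.

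An arc of a step on register $r$ is determined by its guess and by the contents of the other registers. There are at most $N^2\cdot N^k$ such arcs. The last layer has at most $N^k$ arcs. The statements on slopes and intercepts follow from (4), the weights of the last layer, and the admissibility of $M$.

(b) Fix $p$ and first consider $x=x_p$. If register $i$ has mode $\gamma$ and content $c_i$, call the integer $u_i=c_i-\varphi_\gamma(p_i)$ its *excess*. By (3) and (4), an arc $e$ that guesses $q$ in a step on register $r$ with test slope $\sigma$ satisfies

$$w_e(x_p)-y_p=\sum_{i<r}M_iu_i+M_r\Bigl(\varphi_\sigma(q-p_r)-\frac12\Bigr)-\sum_{i>r}M_i\varphi_\sigma(p_i).\tag{A.3}$$

We have $|\varphi_\sigma(p_i)|\le(M-1)/4$ and $\sum_{i>r}M_i\le M_r/(M-1)$. So the last sum in (A.3) is at most $M_r/4$ in absolute value. An arc $e$ of the last layer satisfies

$$w_e(x_p)-y_p=\sum_{i=1}^kM_iu_i.\tag{A.4}$$

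Along $X_p$ all excesses are zero. Hence its last arc has weight $y_p$, and its other arcs have weights at most $y_p-M/4$.

Now let $X$ be any path with $F(X,x_p)<y_p+M/4$. We will show that $X=X_p$. Assign excess 0 to empty registers. We claim that along $X$ no excess ever decreases, and that a guess $q\ne p_r$ in a step on register $r$ strictly increases $u_r$.

We argue by induction along the path, so all excesses are nonnegative before the step considered. If $q=p_r$, then $u_r=0$ both before and after the step. Suppose that $v=q-p_r\ne0$. If the integer $\varphi_\sigma(v)$ were positive, (A.3) would be at least $M_r/2-M_r/4\ge M/4$, contrary to the choice of $X$. Hence

$$\varphi_\sigma(v)\le0.\tag{A.5}$$

By (F), we have $x(v)\ne0$, the number $\varphi_{\sigma_r^-}(v)$ has the sign of $x(v)$, and $\varphi_{\sigma_r^+}(v)$ has the opposite sign. So (A.5) gives $x(v)>0$ if $\sigma=\sigma_r^+$, and $x(v)<0$ if $\sigma=\sigma_r^-$. We consider two cases.

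(i) The step is $\mathrm{Load}(r)$. Then $\sigma=\sigma_r^+$, so $x(v)>0$ and the new excess $\varphi_{\sigma_r^-}(v)$ is positive.

(ii) The step is a Move from mode $\gamma$ to mode $\gamma'$. Then the excess changes by

$$\varphi_{\gamma'}(v)-\varphi_\gamma(v)=(\gamma-\gamma')\,x(v).$$

This is positive, because $\sigma=\sigma_r^+$ exactly when $\gamma>\gamma'$.

This proves the claim. If $X$ made any guess $q\ne p_r$, then (A.4) would be at least $M$ for its last arc, which is impossible. Therefore $X=X_p$.

Finally, passing from $x_p$ to $x_p+\xi$ changes every weight by at most $M/16$. So the last arc of $X_p$ remains its heaviest arc and has weight $y_p+\theta\xi$. Every other path has cost at least $y_p+M/4-M/16$. □

**Proof (Proposition 6).** We use the following theorem of Dey [5]. If the $n$ elements of a matroid have affine weights, then the parameter axis can be divided into $O(n^{4/3})$ intervals, on each of which a single base has the minimum total weight. In particular, the minimum total weight has $O(n^{4/3})$ breakpoints. In the path case we may assume that the graph is connected, and we work with its graphic matroid.

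*Step 1: each $\hat w_e^\lambda$ has $O(n^{4/3})$ breakpoints.* The weights in $S_e^\lambda$ are affine in $\lambda$. In the matroidal case, the greedy algorithm shows that $F^*$ is the minimum total weight of a base minus that of a base of the truncation to rank one less. In the path case, Kruskal's algorithm shows that $F^*$ is the weight of a minimum spanning tree minus the same quantity for the graph with $s$ and $t$ identified. In both cases Dey's theorem and (1) give the claim.

*Step 2: Dey's theorem extends to continuous piecewise affine weights on a closed interval, with $n$ replaced by the total number $\nu$ of pieces.* We represent a segment by three lines, as in [6]. Let $\tau$ bound the absolute values of all slopes. For a piece $\ell$ of a weight function $f$, with domain $[a,b]$, put

$$\ell^*(\lambda)=\max\{\ell(\lambda),\ \ell(a)+\tau(a-\lambda),\ \ell(b)+\tau(\lambda-b)\}.$$

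Then $\ell^*\ge f$, with equality on $[a,b]$. So $f$ is the minimum of $\ell^*$ over its pieces.

Replace each element by parallel copies, one for each piece. Then replace each copy by three elements in series, weighted by the three affine functions above. A base of the resulting matroid is obtained from a base of the parallel extension by taking all three elements of each selected copy and any two elements of every other copy.

In a base of minimum total weight, the element omitted from a triple is a heaviest one. So its total weight is the sum of $\ell^*$ over the selected copies, plus a term independent of the selection. It therefore determines a base of minimum total weight in the original matroid. Dey's theorem for $3\nu$ elements gives $O(\nu^{4/3})$ intervals.

*Step 3.* By Step 1, the functions $\hat w_e^\lambda$ have $O(n^{7/3})$ breakpoints in total, counted with multiplicity. Sort them and cut $[0,1]$ at every $n$th one. This gives $O(n^{4/3})$ intervals, on each of which the functions have at most $2n$ pieces in total. By Step 2, some set of $O(n^{4/3}\cdot n^{4/3})$ bases contains, for every $\lambda$, a base of minimum total weight under $\hat w^\lambda$.

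Such a base also minimizes the largest weight. In the path case, the $s$–$t$ path in a minimum spanning tree is an optimal bottleneck path. The result follows from (1) and Proposition 1(a). □

**Proof (Proposition 7).** We express all weights in units of $K$ and write $x=x(\lambda)$. For $\lambda\in[0,1/100]$, the table in Section 4.2 gives the following bounds.

- The lower endpoints are at most $1.35$ on the spine, lie in $[1.9,2.3]$ in the networks $H_j$, and lie in $[3,3.01]$ on the connectors.
- The upper endpoints are at least $10.85$ on the main arcs, at most $5$ on the connectors, and at least $40.8$ on all other arcs.

Let $e'$ be the main arc of an arc $e$ from layer $j$, and consider the scenario $S_{e'}^\lambda$. A path using $e'$ or a connector has cost at least 3. Every other path visits $z_0,\dots,z_T$ in turn. It must cross from $z_{j-1}$ to $z_j$ through $H_j$, because the corresponding part of the spine contains $e'$. Its cost is therefore at least $2+20\lambda+h_j(x)/K$, a number in $[1.9,2.3]$. This cost is attained by following an optimal path in $H_j$ and the spine elsewhere. Hence

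$$F^*(S_{e'}^\lambda)=2+20\lambda+\frac{h_j(x)}K,$$

and (1) gives

$$\hat w_{e'}^\lambda=9-25\lambda+\frac{a_e(x)-h_j(x)}K\in[8.55,\ 9.2].\tag{A.6}$$

If $g$ is a connector, then $\hat w_g^\lambda\le5$. If $g$ is a link or an arc of some $H_j$, then any subdivided path $X'$ avoids $g$. So $F^*(S_g^\lambda)\le3.01$ and $\hat w_g^\lambda>37$.

By (1), a minmax regret path therefore consists only of main arcs and connectors. Such paths are exactly the subdivisions $X'$. By (A.6), the maximal regret of $X'$ is $9-25\lambda+\Psi(X,x)/K$. Multiplying by $K$ completes the proof. □

[1] I. Averbakh, Minmax regret solutions for minimax optimization problems with uncertainty, Operations Research Letters 27 (2000) 57–65.

[2] A. Kasperski, P. Zieliński, Possibilistic bottleneck combinatorial optimization problems with ill-known weights, International Journal of Approximate Reasoning 52 (2011) 1298–1311.

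[3] M. Inuiguchi, M. Sakawa, Robust optimization under softness in a fuzzy linear programming problem, International Journal of Approximate Reasoning 18 (1998) 21–34.

[4] A. Chassein, M. Goerigk, Variable-sized uncertainty and inverse problems in robust optimization, European Journal of Operational Research 264 (2018) 17–28.

[5] T. K. Dey, Improved bounds for planar $k$-sets and related problems, Discrete and Computational Geometry 19 (1998) 373–382.

[6] D. Eppstein, Geometric lower bounds for parametric matroid optimization, Discrete and Computational Geometry 20 (1998) 463–476.

[7] D. Eppstein, A stronger lower bound on parametric minimum spanning trees, arXiv:2105.05371 (2021).

[8] J. Balogh, O. Regev, C. Smyth, W. Steiger, M. Szegedy, Long monotone paths in line arrangements, Discrete and Computational Geometry 32 (2004) 167–176.

[9] E. L. Lawler, Combinatorial Optimization: Networks and Matroids, Holt, Rinehart and Winston, New York, 1976.
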